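# Generalization and Exploration with Random Coherent Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear basis is *coherent* if its span contains the optimal value function. Some coherent bases force every reinforcement learning algorithm to take exponentially many episodes. We ask whether a typical one does. Our model is the random basis on which Osband, Van Roy and Wen tested randomized least-squares value iteration (RLSVI): the optimal value function mixed with a constant and with Gaussian vectors. We give an algorithm that, for **every** finite MDP and with high probability over this basis, has regret $\tilde O(H^3K^{9/2}\sqrt T)$. Here $H$ is the horizon and $K$ the number of basis functions; the numbers of states and actions enter only through logarithms. RLSVI has no such guarantee. Its regret can be nearly $T^{1-1/H}$ even when the basis spans only the constants and the optimal value function.

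## 1 Introduction

Does a small basis that represents $Q^*$ suffice for efficient exploration? Osband, Van Roy and Wen (2016) conjectured that RLSVI has regret $\sqrt T$ times a polynomial in $K$, $H$ and scale parameters whenever its basis is coherent. Their evidence came from chain environments with a *random coherent basis*, which spans $Q^*$, the constant function and $K-2$ independent Gaussian vectors.

It is now known that no algorithm meets this bound for all coherent bases. The counterexamples, however, design the MDP and the basis together. In the original experiments the MDP came first and the basis was drawn afterwards. This suggests a different question: **is any MDP hard when its coherent basis is random?**

We show that none is. One algorithm attains polynomial $\sqrt T$ regret on every finite MDP, for all but a small fraction of its coherent bases (Theorem 2). It needs no simulator, no action gap and no assumption on the dynamics. We also show that RLSVI is not such an algorithm (Theorem 1). In particular, the conjecture fails already for $K=2$ and $H=4$.

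Weisz, Amortila and Szepesvári (2021) proved the first exponential lower bound under coherence. Wang, Wang and Kakade (2021) extended it to online problems with a constant gap, and Weisz, Szepesvári and György (2022) to polynomially many actions. The MDPs of Wang et al. have $\log(SA)=O(K)$, so those same MDPs become polynomially learnable once their basis is redrawn.

Polynomial upper bounds have required more than coherence. Examples include determinism (Wen and Van Roy, 2013), low Bellman rank (Jiang et al., 2017), Bellman completeness (Zanette et al., 2020b), a linear $V^*$ as well as $Q^*$ (Du et al., 2021), and linear values for all policies (Weisz, György and Szepesvári, 2023). Closest in spirit is an upper bound of Wang et al., which assumes a gap and features that are hypercontractive under every policy. A random coherent basis guarantees neither. We know of no earlier average-case analysis of coherent learning.

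For RLSVI, worst-case guarantees exist in tabular problems (Russo, 2019) and, after modification, in low-rank MDPs (Zanette et al., 2020a). Hamidi and Bayati (2020) showed that linear Thompson sampling can fail in high dimension unless its variance is inflated. Our example has two features and survives polylogarithmic inflation. It builds on the least-squares extrapolation phenomenon of Tsitsiklis and Van Roy (1996).

Our algorithm draws on three existing ideas. Its inner loop is optimistic elimination by average Bellman error (Jiang et al., 2017), with adaptive stopping as in Dong et al. (2020). It adds Gaussian noise so as to keep an independent component in reserve, as in data fission (Tian and Taylor, 2018; Leiner et al., 2021). It controls adaptivity by description length (Dwork et al., 2015). What is new is applying fission to the *basis*, which lets the agent remove the random directions using only on-policy data.

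## 2 Episodic learning with a random basis

An MDP has $S$ states, $A$ actions and periods $h=0,\dots,H-1$. Write $\mathcal X$ for the set of state-action pairs. Episode $l$ starts from a state $s_{l0}$ drawn from a fixed distribution. In period $h$ the agent plays $x_{lh}=(s_{lh},a_{lh})$ and observes a reward $r_{lh}$ and the next state. Any terminal reward is included in $r_{l,H-1}$.

We scale rewards so that $|r_{lh}|\le1$ and $\|Q_h^*\|_\infty\le1$. Put $V_h^*=\max_aQ_h^*(\cdot,a)$, $V_H^*=0$ and $v^*=\mathbb E V_0^*(s_{l0})$. Over $L$ episodes, or time $T=LH$,
$$\mathrm{Regret}(T)=Lv^*-\mathbb E\sum_{l,h}r_{lh},$$
where the expectation is conditional on the basis.

The random coherent basis of Osband et al. (Section 6.1.1) spans
$$\mathcal V_h=U_h+\mathrm{col}(Z_h)\subseteq\mathbb R^{\mathcal X},\qquad U_h=\mathrm{span}(\mathbf 1,Q_h^*),\tag{1}$$
where the matrices $Z_h$ have $K-2$ columns and all their entries are independent standard Gaussians. The agent sees a basis of $\mathcal V_h$. It is not told the decomposition.

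Our analysis allows other choices of $U_h$. For $u\in\mathbb R^{\mathcal X}$ let
$$(P_hu)(x)=\mathbb E\big[\max_a u(s_{h+1},a)\mid x_h=x\big].$$

**Definition 1.** Deterministic subspaces $U_0,\dots,U_{H-1}$ form a *core* if

1. each $U_h$ contains some $u_h^*$ with $\|u_h^*-Q_h^*\|_\infty\le L^{-1/2}$;
2. for $h<H-1$, the functions $\{P_hu:u\in U_{h+1}\}$ span a space of dimension at most $3K$.

A *random extension* of the core is $\mathcal V_h=U_h+\mathrm{col}(Z_h)$, where the $Z_h$ are independent standard Gaussian matrices with at most $K-\dim U_h$ columns.

The spaces $U_h$ in (1) form a core in every MDP, because $\max_a(b+cQ_h^*)$ always lies in the span of $\mathbf1$, $\max_aQ_h^*$ and $\min_aQ_h^*$. A Bellman-complete basis is also a core. Our result therefore covers complete bases padded with random columns, although padding generally destroys completeness.

## 3 The problem with extrapolating samples

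Before each episode, RLSVI works backwards through the periods. At period $h$ it regresses the targets $r_{ih}+\max_a\tilde Q_{h+1}(s_{i,h+1},a)$ on the features $\Phi_h(x_{ih})$ of earlier episodes. With design matrix $X$ and target vector $b$, it samples
$$\tilde\theta_h\sim N\big((X^\top X+\lambda\sigma^2I)^{-1}X^\top b,\ \ \sigma^2(X^\top X+\lambda\sigma^2I)^{-1}\big)$$
and sets $\tilde Q_h=\Phi_h\tilde\theta_h$. It then acts greedily.

**Example 1.** Fix $H\ge4$ and $0<\eta\le1/(4H)$. Let $M=L^{1/(2H)}$ and $\omega=L^\eta$. The initial state $j$ is uniform on $\{0,\dots,H-1\}$ and never changes. The actions are $0$ and $1$. Define
$$y_h(j,a)=\mathbb 1\{j=h,\ a=1\}+\frac{\mathbb 1\{j=h+1\}}M,\qquad \gamma_h=\frac{M\omega^2}{\sqrt L}\Big(\frac M\omega\Big)^{H-1-h}.$$
Put $q_h=-\gamma_hy_h$ and $q_H=0$, and let the reward be $q_h(j,a)-\max_{a'}q_{h+1}(j,a')$. Then $Q_h^*=q_h$. The largest scale is $\gamma_0=\omega^{3-H}$, which tends to zero.

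The only suboptimal move at period $h$ is action $1$ in state $h$. We call it a *mistake*; it costs $\gamma_h$.

**Theorem 1.** *In Example 1, let $\Phi_h$ be any basis of $\mathrm{span}(\mathbf1,Q_h^*)$ whose least singular value is at least $L^{-o(1)}$. If $\sigma=L^{o(1)}$ and $0<\lambda\le L^{o(1)}$, then as $L\to\infty$ RLSVI satisfies*
$$\mathrm{Regret}(T)\ge L^{\,1-1/H-(H+1)\eta-o(1)}.$$

The random coherent basis with $K=2$, normalized period by period, meets the condition with probability tending to one. The choice $H=4$, $\Phi_h=(\mathbf1,y_h)$, $\sigma=\lambda=1$ satisfies every hypothesis of the conjecture, yet for small $\eta$ its regret exceeds $T^{0.74}$.

The mechanism is as follows. The last period is a two-armed bandit, and it occasionally samples an optimistic value for the mistake. The preceding regression sees this error at feature value $1/M$ and extrapolates it to feature value $1$. Each period thus multiplies the error by about $M$. These episodes are too rare to repair the regressions, but frequent enough to cause large regret. Appendix A gives the proof.

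## 4 Masked value functions

Write a function in $\mathcal V_h$ as $f=u+Z_hw$ with $u\in U_h$. If every plausible function had $w=0$, Bellman errors would have low rank. We therefore try to eliminate functions with large $w$.

Since $Z_h$ is independent of the MDP, the term $Z_hw$ should appear in the Bellman residual. The difficulty is that the agent chooses where to go after seeing the features, so the rows it visits are no longer Gaussian.

We split the agent in two. A *learner* chooses actions from features masked by additional noise. An *auditor* tests the learner's data against the part of $Z_h$ that the mask concealed. Frequently visited states are unmasked and treated individually.

**Parameters.** Fix $\delta\in(0,1)$ and put $\iota=1+\log(HKSAL/\delta)$. Let $c_1,\dots,c_5$ be large absolute constants, chosen in that order, and set
$$m=\lceil c_3HK^2\iota\rceil,\qquad \beta=c_4K^{3/2}\iota\sqrt m,\qquad R=\lceil c_5m\iota\rceil.$$

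**Candidates.** A finite set spanning a $d$-dimensional space has a *barycentric spanner*: $d$ members that express every member with coefficients in $[-1,1]$. To obtain one, maximize the absolute determinant and apply Cramer's rule (Awerbuch and Kleinberg, 2008).

Apply this to the evaluation maps $f\mapsto f(x)$ on $\mathcal V_h$. It gives a list $I_h$ of at most $K$ *pivot* pairs, whose values determine each $f\in\mathcal V_h$. Let $\mathcal C_h$ consist of those $f\in\mathcal V_h$ with $\|f\|_\infty\le3$ whose pivot values are multiples of $1/(K\sqrt L)$. We call this vector of pivot values the *label* of $f$. There are at most $(7K\sqrt L)^K$ labels. Rounding the pivot values of $u_h^*$ gives $f_h^\circ\in\mathcal C_h$ with
$$\|f_h^\circ-Q_h^*\|_\infty\le2/\sqrt L.\tag{2}$$
Set $\mathcal C_H=\{0\}$ and $f_H^\circ=0$.

**The learner.** In period $h$ of episode $l$, the learner is shown a row $\phi_{lh}(a)\in\mathbb R^K$ for each action. A hypothesis is $\theta=(v,\theta_0,\dots,\theta_{H-1})\in[-1,1]^{1+KH}$. Define $\tilde V_{lh}(\theta)=\max_a\phi_{lh}(a)^\top\theta_h$ and $\tilde V_{lH}=0$, with residuals
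$$D_{l,-1}(\theta)=v-\tilde V_{l0}(\theta),\qquad D_{lh}(\theta)=\phi_{lh}(a_{lh})^\top\theta_h-r_{lh}-\tilde V_{l,h+1}(\theta).$$
For an interval $J$ of episodes, let $\Delta_{Jh}(\theta)=|J|^{-1/2}\sum_{l\in J}D_{lh}(\theta)$.

> **Algorithm 1: Learner.** Start with no data. Each repetition of the following is a *run*.
>
> 1. Choose $\theta$ to maximize $v$, subject to $|\Delta_{Jh}(\theta)|\le\beta$ for all earlier runs $J$ and all $h\ge-1$.
> 2. Play $a_{lh}\in\arg\max_a\phi_{lh}(a)^\top\theta_h$. End the run $J$ after the first episode at which $|\Delta_{Jh}(\theta)|>3\beta\sqrt R$ for some $h\ge-1$.

> **Algorithm 2: Masked value elimination.** Start with $F_h=\mathcal C_h$ and $\epsilon_h=6$. Each repetition of the following is a *stage*. Stop after $L$ episodes in total.
>
> 1. For each $h$, take a barycentric spanner $f_{h1},\dots,f_{hK}$ of $F_h$, padded with zeros. Draw a mask $\Xi_h\in\mathbb R^{\mathcal X\times K}$ with independent $N(0,K\epsilon_h^2)$ entries. Set $n_h=\lceil c_2\iota/\epsilon_h^2\rceil$ and $N_h=mn_h$.
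> 2. Call a state *exposed* at period $h$ if it belongs to a pivot pair in $I_h$, or has had $n_h$ visits at that period in earlier episodes of this stage. Otherwise call it *masked*. If $S\le m$, expose all states.
> 3. Restart the learner. Show it $(f_{hk}(s,a))_{k\le K}$ at exposed states and $(f_{hk}(s,a))_{k\le K}+\Xi_h(s,a)$ at masked states. Continue through the first episode in which some period $h$ receives its $N_h$-th masked visit.
> 4. For each such $h$, discard the members of $F_h$ that fail the audit below, and halve $\epsilon_h$.

**The auditor.** Let $n(x)$ count the masked visits to $x$ at period $h$ in this stage. For $f\in F_h$ and $g\in\mathcal C_{h+1}$, put
$$X(x)=\sum_{\text{masked visits }l\text{ to }x}\Big(f(x)-r_{lh}-\max_ag(s_{l,h+1},a)\Big).$$
The function $f$ *passes* if some $g$ satisfies both
$$|X(x)|\le c_1\sqrt{\iota\,n(x)}\qquad\text{for all }x,\tag{3}$$
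$$\Big|\sum_xp(x)X(x)\Big|\le c_1\|p\|_\infty\sqrt{K\iota N_h}\qquad\text{for all }p\in\mathcal V_h+\mathrm{col}(\Xi_h).\tag{4}$$

Ties are broken lexicographically. If the learner's constraints are infeasible it uses $\theta=0$, and an empty $F_h$ is given the zero spanner. The algorithm depends on the supplied basis only through its span.

## 5 Provably efficient learning with generalization

**Theorem 2.** *Fix any finite MDP, any $L$ and any core, for instance $U_h=\mathrm{span}(\mathbf1,Q_h^*)$. With probability at least $1-\delta$ over its random extension, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le C\,H^3K^{9/2}\,\iota^4\sqrt T,$$
*where $C$ is an absolute constant.*

The exponent of $T$ is optimal. With one state, $H=1$ and $A=K$, the model includes the $K$-armed bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K\ge2$ (Auer et al., 2002).

### 5.1 Preliminaries

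Throughout, $C$ denotes an absolute constant that may change between occurrences. It may depend on those $c_i$ that have already been chosen.

An audit of period $h$ requires $N_h\le L$, and hence $\epsilon_h\ge L^{-1/2}$. Each period is therefore audited at most $4\iota$ times. So there are at most $5H\iota$ stages, and each $\epsilon_h$ takes at most $5\iota$ values.

We regard $h=-1$ as a period with a single pair, which leads to the initial state. The true residuals are
$$D^*_{l,-1}=v^*-V_0^*(s_{l0}),\qquad D^*_{lh}=Q_h^*(x_{lh})-r_{lh}-V^*_{h+1}(s_{l,h+1}).$$
Appendix B proves the following standard estimates.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-e^{-\iota}/2$, the following hold for all periods and stages, with $C$ independent of $c_1,\dots,c_5$.*

- **(a)** *In absolute value, the entries of $Z_h$ are at most $C\sqrt\iota$, and those of $\Xi_h$ are at most $C\epsilon_h\sqrt{K\iota}$.*
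- **(b)** *If $S>m$, then $\|u+Z_hw\|_\infty\ge\|w\|_2/2$ for all $u\in U_h$ and all $w$.*
- **(c)** *The sum of $D^*_{lh}$ over $n$ consecutive episodes, or over $n$ consecutive visits to one pair at period $h$, has absolute value at most $C\sqrt{\iota n}$.*
- **(d)** *For $p\in\mathcal V_h+\mathrm{col}(\Xi_h)$, the sum of $p(x_{lh})D^*_{lh}$ over the stage's masked visits has absolute value at most $C\|p\|_\infty\sqrt{K\iota N_h}$.*
- **(e)** *For every interval $J$ and every $u\in U_{h+1}$,*
$$\Big|\sum_{l\in J}\big(\max_au(s_{l,h+1},a)-(P_hu)(x_{lh})\big)\Big|\le C\|u\|_\infty\sqrt{K\iota|J|}.$$

When $S>m$, part (b) shows that each $f\in\mathcal V_h$ has a unique decomposition $f=u+Z_hw(f)$.

**Definition 2.** A stage is *sound* if, at its start and for every $h$, we have $f_h^\circ\in F_h$ and, when $S>m$, $\|w(f)\|_2\le\epsilon_h$ for all $f\in F_h$.

On $\mathcal E$ the first stage is sound, by (b).

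### 5.2 Proof of Theorem 2

We first show that the learner performs well in a sound stage. We then show that the audit preserves soundness.

**Lemma 2.** *On $\mathcal E$, a sound stage has at most $(H+1)R$ runs, and every run selects $v\ge v^*$.*

*Proof.* Let $\kappa=K^{3/2}\sqrt\iota$ and $f_h^\theta=\sum_k\theta_{hk}f_{hk}$. Let $u_h^\theta$ be the component of $f_h^\theta$ in $U_h$; if $S\le m$, take $u_h^\theta=0$ instead. By soundness and (a), $\|u_h^\theta\|_\infty\le C\kappa$. At a masked visit, moreover, $\phi_{lh}(a)^\top\theta_h$ is within $C\kappa\epsilon_h$ of both $f_h^\theta(s_{lh},a)$ and $u_h^\theta(s_{lh},a)$.

A run $J$ contains at most $\min(|J|,N_h)\le\sqrt{N_h|J|}$ masked visits at period $h$. The total of these errors over the run is therefore at most
$$C\kappa\epsilon_h\sqrt{N_h|J|}\le C\kappa\sqrt{m\iota|J|}.\tag{5}$$

*Optimism.* By the spanner property, there is a hypothesis $\theta^\circ$ with $v=v^*$ and $f_h^{\theta^\circ}=f_h^\circ$ for all $h$. Apart from masking errors, its residuals are within $4/\sqrt L$ of $D^*_{lh}$, by (2). Part (c) and (5) give $|\Delta_{Jh}(\theta^\circ)|\le\beta$ for large $c_4$. Thus $\theta^\circ$ is always feasible.

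*Low rank.* Fix $h\ge-1$. If $h<H-1$, write $s=s_{l,h+1}$. Up to masking error,
$$\tilde V_{l,h+1}(\theta)=\max_au^\theta_{h+1}(s,a)+\mathbb 1\{s\text{ exposed in episode }l\}\,b_\theta(s),$$
where $b_\theta(s)=\max_af^\theta_{h+1}(s,a)-\max_au^\theta_{h+1}(s,a)$. At most $m+K$ states are ever exposed at period $h+1$ during the stage.

Part (e) lets us replace the first term, summed over a run, by $(P_hu^\theta_{h+1})(x_{lh})$. These functions lie in a space of dimension at most $3K$. Using a barycentric spanner of its evaluation maps, we can express each function through at most $3K$ of its values, with fixed coefficients in $[-1,1]$.

Let $\alpha(\theta)$ list these values, the numbers $b_\theta(s)$ for the exposed states, the constant $1$, and $\theta_h$ (or $v$ if $h=-1$). For $h=H-1$ only the last two items are needed. Then, for vectors $\psi_J$ that do not depend on $\theta$,
$$|\Delta_{Jh}(\theta)-\psi_J^\top\alpha(\theta)|\le C\kappa\sqrt{m\iota}+C\kappa\sqrt{K\iota}\le\beta.\tag{6}$$
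These vectors have dimension at most $2m$. Their norms are at most some $\Lambda$ with $\log\Lambda\le C\iota$.

*Counting runs.* Suppose period $h$ ends $R$ runs. Let $\psi_j,\alpha_j$ belong to the $j$-th of these runs and to its hypothesis. By (6) and the learner's two rules,
$$|\psi_i^\top\alpha_j|\le2\beta\quad(i<j),\qquad|\psi_j^\top\alpha_j|\ge2\beta\sqrt R.$$
Put $G_j=\Lambda^{-2}I+\sum_{i<j}\psi_i\psi_i^\top$. Then $\alpha_j^\top G_j\alpha_j\le4\beta^2R$, so Cauchy–Schwarz gives $\psi_j^\top G_j^{-1}\psi_j\ge1$. Hence $\det G_{j+1}\ge2\det G_j$, and
$$2^R\le(1+R\Lambda^4)^{2m}.$$
This is false for large $c_5$. Each of the $H+1$ periods therefore ends fewer than $R$ runs. $\square$

**Lemma 3.** *On $\mathcal E$, outside an event of probability at most $e^{-\iota}/2$, every stage is sound.*

*Proof.* If $S\le m$ there is only one stage, so assume $S>m$. By (2), (c) and (d), the function $f_h^\circ$ passes every audit with witness $f^\circ_{h+1}$, provided $c_1$ is large. It remains to show that, in a sound stage, every $f$ that passes has $\|w(f)\|_2\le\epsilon_h/2$.

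*Step 1: separate a stage from its past.* Give each stage its own independent randomness. This consists of standard Gaussian arrays for the masks, and uniform variables that generate the initial states, transitions and rewards of $L$ episodes.

The *seed* of a stage lists, for every period, the pivots $I_h$, the labels of the $K$ spanner functions, and $\epsilon_h$. There are at most $\exp(CHK^2\iota)$ seeds.

Any fixed seed defines a stage for every value of $Z$, as follows. Let $\Psi_h$ consist of a fixed basis of $U_h$ followed by the columns of $Z_h$. Interpret a label $\ell$ as the function
$$\Psi_h\,\Psi_h[I_h]^+\ell,$$
where $\Psi_h[I_h]^+$ is the pseudoinverse of the pivot rows. Run steps 1–3 of Algorithm 2, with these functions as the spanner, for at most $L$ episodes.

For the actual seed, this formula returns the actual candidates. So a completed actual stage coincides with the stage defined by its seed. For a fixed seed, the coefficient $w$ of each labelled function depends on $Z_h$ only through its pivot rows.

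Fix a stage index, a seed, a period $h$, and labels for $f$ and $g$. There are at most $\exp(CHK^2\iota)$ such choices. We will prove two inequalities that each fail with probability at most $e^{-B}$. Take $B=C'HK^2\iota$, with $C'$ large enough that they hold for all choices with probability at least $1-e^{-\iota}/2$. The constant $C'$ does not depend on $c_2$ or $c_3$.

*Step 2: identify what the mask conceals.* Drop the subscript $h$ from $\epsilon,n,N$. Let $w$ be the coefficient of $f$, and let the columns of $W$ be those of the spanner functions. Write $z_x,\xi_x$ for the rows of $Z_h,\Xi_h$. The masked row shown at $x$ is the sum of its core part and
$$o_x=W^\top z_x+\xi_x.$$

Let $\mathcal G_0$ be generated by the stage's uniform variables, the Gaussian matrices and masks of the other periods, the rows $z_x,\xi_x$ at states belonging to pivot pairs, and all the $o_x$. Both $w$ and $W$ are $\mathcal G_0$-measurable. We work on the event that $0<\|w\|_2\le\epsilon$ and all columns of $W$ have norm at most $\epsilon$. In a sound stage, no other case needs treatment.

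Put $\tau^2=K\epsilon^2$ and $\hat w=w/\|w\|_2$, and define
$$\zeta(x)=\hat w^\top\big(z_x-W(W^\top W+\tau^2I)^{-1}o_x\big).$$
At non-pivot states, this is $\hat w^\top z_x$ minus its conditional mean given $o_x$. Given $\mathcal G_0$, these variables are therefore independent centered Gaussians, with variance
$$\hat w^\top(I+WW^\top/\tau^2)^{-1}\hat w\in[1/2,1],$$
since $\|W\|_{\rm op}\le\tau$.

The function $\zeta$ lies in $\mathcal V_h+\mathrm{col}(\Xi_h)$, so it is among the test functions in (4). Each $\zeta(x)$ is a linear form of norm at most one in $(z_x,\xi_x/\tau)$. Hence $\|\zeta\|_\infty\le C\sqrt{K\iota}$ on $\mathcal E$.

*Step 3: reveal states in order of exposure.* Write
$$X(x)=\|w\|_2\,n(x)\zeta(x)+Y(x).\tag{7}$$
The functions $f-\|w\|_2\zeta$ and $g$ are $\mathcal G_0$-measurable. So $Y(x)$ is determined by $\mathcal G_0$ and the masked visits to $x$.

List the non-pivot states as $s^1,s^2,\dots$, beginning with those exposed during the stage, in order of exposure, and continuing with the rest in a fixed order. Let $\mathcal G_i$ add to $\mathcal G_0$ the rows of $Z_h$ at $s^1,\dots,s^i$.

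Using only $\mathcal G_{i-1}$, we can simulate the stage until it ends, or through the episode in which an $i$-th state receives its $n$-th masked visit. Thus $s^i$, and all $n(x)$ and $Y(x)$ at that state, are $\mathcal G_{i-1}$-measurable. The simulation has not read the rows $z_x$ at $s^i$. Given $\mathcal G_{i-1}$, the variables $\zeta(x)$ there retain the law found in Step 2.

A centered Gaussian $\zeta$ with variance in $[1/2,1]$ satisfies $\mathbb Ee^{b\zeta}\le e^{b^2/2}$ for all $b$. For $a\in[0,1]$ it also satisfies $\mathbb Ee^{-a\zeta^2}\le(1+a)^{-1/2}\le e^{-a/4}$. Apply these bounds state by state, using $n(x)\le n$. With $t=1/(2n\epsilon)$, we obtain
$$\mathbb E\exp\sum_x\Big(-t\,\zeta(x)Y(x)-\frac{t^2}2Y(x)^2\Big)\le1,\qquad\mathbb E\exp\sum_x\frac{n(x)}n\Big(\frac14-\zeta(x)^2\Big)\le1.$$
Let $\Omega=\sum_xn(x)\zeta(x)^2$. Markov's inequality gives the two inequalities promised in Step 1:
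$$-\sum_x\zeta(x)Y(x)\le\frac Bt+\frac t2\sum_xY(x)^2,\qquad\Omega\ge\frac14\sum_xn(x)-nB.\tag{8}$$

*Step 4: apply the audit.* Suppose $f$ passes with witness $g$. At an audit, $\sum_xn(x)=N=mn$. So $\Omega\ge N/8$ once $m\ge8B$. By (3) and (7),
$$\frac12\sum_xY(x)^2\le c_1^2\iota N+\|w\|_2^2\,n\,\Omega.$$
Multiply (7) by $\zeta(x)$ and sum over $x$. Using (4) with $p=\zeta$, and then (8), we get
$$\|w\|_2\,\Omega\le Cc_1K\iota\sqrt N+2Bn\epsilon+\frac{c_1^2\iota N}{2n\epsilon}+\frac{\|w\|_2^2\,\Omega}{2\epsilon}.$$
The last term is at most $\|w\|_2\Omega/2$. Therefore
$$\|w\|_2\le\frac{16Cc_1K\iota}{\sqrt N}+\frac{32B\epsilon}m+\frac{8c_1^2\iota}{n\epsilon}\le\Big(\frac{16Cc_1}{\sqrt{c_2c_3}}+\frac{32C'}{c_3}+\frac{8c_1^2}{c_2}\Big)\epsilon.$$
This is at most $\epsilon/2$ for large $c_2$ and $c_3$. Induction over the stages completes the proof. $\square$

It remains to sum the regret. The learner acts greedily, so its residuals telescope:
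$$v-\sum_{h=0}^{H-1}r_{lh}=\sum_{h=-1}^{H-1}D_{lh}(\theta).$$
On $\mathcal E$, a single residual is at most $C\kappa\le\beta$ in absolute value. The stopping rule therefore gives $|\Delta_{Jh}(\theta)|\le4\beta\sqrt R$ at the end of each run.

By Lemmas 1–3, with probability at least $1-e^{-\iota}$ every run has $v\ge v^*$ and there are at most $5H\iota(H+1)R$ runs. On that event, Cauchy–Schwarz yields
$$Lv^*-\sum_{l,h}r_{lh}\le4(H+1)\beta\sqrt R\sum_J\sqrt{|J|}\le CH^2\beta R\sqrt{\iota L}\le CH^3K^{9/2}\iota^4\sqrt T.$$

Finally, $e^{-\iota}\le\delta/L$. By Markov's inequality, for all $Z$ outside a set of probability $\delta$, the conditional failure probability is at most $1/L$. Failure then adds at most $H+1$ to the expected regret. This proves Theorem 2. $\square$

## 6 Closing remarks

The exponential cost of coherent learning requires a basis adapted to the dynamics. For every MDP, most subspaces that contain $Q^*$ and the constants permit regret of the conjectured form, up to logarithms. RLSVI can miss that rate even in the smallest such subspace.

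Our guarantee is statistical. Algorithm 2 reads the whole basis and searches an exponentially large set, and we have not optimized the powers of $K$ and $H$. We do not know whether a computationally efficient algorithm exists. We also do not know whether a small random perturbation of an adversarial coherent basis suffices.

# APPENDICES

## A Regret of RLSVI in Example 1

In this appendix, constants $c,C>0$ may depend on $H$. We write $a\lesssim b$ for $a\le L^{o(1)}b$, and "w.h.p." for "with probability $1-o(1)$". Put
$$\gamma=\gamma_{H-1},\qquad \nu=\frac{\sigma^2}{\gamma^2}=\frac{\sigma^2L}{M^2\omega^4},\qquad L_0=\frac L{M^2}.$$
Note that $\omega^2\le M$, $M^4\le\sqrt L$ and $\nu\gtrsim\sqrt L$. Call episode $l$ *late* if $l\ge L_0$.

Two facts hold w.h.p. First, uniformly over $l\ge\nu$, each state has frequency $(1+o(1))/H$ in the first $l$ episodes. Second, every standard Gaussian vector used in sampling has norm at most $\log L$.

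Write the sample in episode $l$ as $\tilde Q_h=Q_h^*+d_h+e_hy_h$. A mistake at period $h$ requires $e_h\ge\gamma_h$. It occurs whenever $e_h>\gamma_h$ and the state is $h$.

Let $j_i$ be the state in episode $i$, and put $\chi_i=(1,y_h(x_{ih}))^\top$ and $G=\sum_{i<l}\chi_i\chi_i^\top$. Changing to the basis $(\mathbf1,y_h)$ turns the regularizer into a positive definite matrix $\Gamma$ with $\|\Gamma\|\lesssim1$. Then
$$\binom{d_h}{e_h}=(G+\Gamma)^{-1}\Big[\sum_{i<l}\chi_i\,t_h(j_i)+\Gamma\binom0{\gamma_h}\Big]+N\big(0,\sigma^2(G+\Gamma)^{-1}\big).\tag{9}$$
Here $t_h$ is the error in the targets. It is zero for $h=H-1$, and otherwise
$$t_h(j)=d_{h+1}+(e_{h+1}-\gamma_{h+1})_+\mathbb 1\{j=h+1\}+\frac{e_{h+1}}M\mathbb 1\{j=h+2\}.\tag{10}$$
Set $E_h=|d_h|+|e_h|$.

### A.1 The last period

Let $N$ count the earlier mistakes at period $H-1$, so that $G=\left(\begin{smallmatrix}l&N\\N&N\end{smallmatrix}\right)$. Write $e=e_{H-1}$. Its conditional standard deviation is
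$$\varsigma=\sigma\sqrt{[(G+\Gamma)^{-1}]_{22}}\ge\sigma/\sqrt{N+\Gamma_{22}}.$$
The conditional mean of $e-\gamma$ is the second coordinate of $(G+\Gamma)^{-1}G(0,-\gamma)^\top$. By Cauchy–Schwarz, its absolute value is at most $\varsigma\sqrt{N/\nu}$. So, for a standard Gaussian $\mathsf g$,
$$\mathbb P(e-\gamma>\varsigma\mid\text{past})\ge\mathbb P\big(\mathsf g>1+\sqrt{N/\nu}\big).\tag{11}$$

While $N<\nu$, each episode therefore produces a mistake with probability at least $c$. Since $L_0/\nu\to\infty$, w.h.p. every late episode has $\nu\le N\le l/2$. In that range $\|G^{-1}\|\le C/\nu$, so (9) gives
$$E_{H-1}\lesssim\gamma\qquad\text{in all late episodes.}\tag{12}$$

Next let $N_*=2\nu\log(L/\nu)$, and suppose $N_*\le N\le l/2$. The conditional mean of $e$ has size $\lesssim\gamma/\nu$. Its variance is at most
$$\frac{\sigma^2}{N(1-N/l)}\le\frac{\sigma^2}{N_*(1-N_*/l)}.$$
The Gaussian tail bound gives
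$$\mathbb P(e\ge\gamma\mid\text{past})\le2(\nu/L)^{1-N_*/l}.$$
This is $O(\nu/L)$ for $l\ge N_*\log L$, and at most $2\sqrt{\nu/L}$ for the smaller $l$ under consideration. The sum over $l\le L$ is thus $O(\nu)$. By Markov's inequality, w.h.p.
$$N\le N_*+\nu\sqrt{\log L}\qquad\text{throughout.}\tag{13}$$

The state of an episode is independent of its sample. We draw two conclusions, each valid w.h.p.

- **(i)** The number of episodes with $e\ge\gamma$ is $\lesssim\nu$. Indeed, each increases $N$ with conditional probability $1/H$, and (13) gives $N\lesssim\nu$.
- **(ii)** The number of episodes $l\ge L/2$ with state $0$ and $e-\gamma\gtrsim\gamma$ is $\gtrsim\nu$. Indeed, while (13) holds, $\varsigma\gtrsim\gamma$ and the right side of (11) is $\gtrsim\nu/L$.

### A.2 Earlier periods

Fix a late episode and $h\le H-2$. Each of the rows $(1,0)$ and $(1,1/M)$ occurs in a constant fraction of the data. Hence $G\succeq c\,l\,\mathrm{diag}(1,M^{-2})$, which has three consequences.

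- Regressing targets bounded by $1$ gives an intercept of size at most $C$ and a slope of size at most $CM$. This is because the fitted values have Euclidean norm at most $\sqrt l$.
- The regularizer satisfies $\|(G+\Gamma)^{-1}\Gamma\|\lesssim M^4/L\le1/\omega$. In particular, a constant target $d$ is fitted by $(d,0)+o(|d|)$.
- The sampling noise has norm $\lesssim M/\sqrt l\le M^2/\sqrt L\le\gamma_h/\omega$.

Let $\alpha_h$ be the slope fitted to the target $\mathbb 1\{j=h+1\}$. Substituting (10) into (9) gives
$$|d_h|+\big|e_h-\alpha_h(e_{h+1}-\gamma_{h+1})_+\big|\lesssim E_{h+1}+\gamma_h/\omega.\tag{14}$$

*Mistakes are rare.* Suppose $e_{H-1}<\gamma$ in a late episode. We have $\gamma_{h+1}\le\gamma_h/\omega$. So (12), (14) and backward induction give $E_h\lesssim\gamma_h/\omega$ for all $h\le H-2$, and the episode contains no mistake. By (i), each period has at most $L_0+L^{o(1)}\nu\le2L/M^2$ mistakes in total.

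*The slopes stay large.* Let $l\ge L/2$. Let $\rho=(1+o(1))/H$ be the frequency of state $h+1$, and let $p\le4/M^2$ be the frequency of mistakes at period $h$. The unregularized slope for the target $\mathbb 1\{j=h+1\}$ is
$$\frac{\rho\,(1/M-\rho/M-p)}{\rho/M^2+p-(\rho/M+p)^2}\ge cM.$$
Regularization changes it by $o(M)$. Thus $\alpha_h\ge cM$, after decreasing $c$.

*Optimistic samples reach the first period.* Take an episode counted in (ii). We claim that $e_h-\gamma_h$ is positive and $\gtrsim E_h$ for every $h$. For $h=H-1$ this follows from (12).

Suppose the claim holds at $h+1$. Then $E_{h+1}\ge\gamma_{h+1}$, and the main term in (14) satisfies
$$\alpha_h(e_{h+1}-\gamma_{h+1})\gtrsim ME_{h+1}\ge M\gamma_{h+1}=\omega\gamma_h.$$
This term exceeds both $\gamma_h$ and the right side of (14) by a positive power of $L$. So $e_h-\gamma_h$ and $E_h$ are each $1+o(1)$ times the main term, which proves the claim at $h$.

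In particular $e_0>\gamma_0$. Since the state is $0$, the episode contains a mistake costing $\gamma_0$. Regret equals the expected total cost of mistakes, so (ii) gives
$$\mathrm{Regret}(T)\gtrsim\nu\gamma_0=\sigma^2L^{1-1/H}\omega^{-(H+1)}.$$
This proves Theorem 1. $\square$

## B Concentration estimates

We prove Lemma 1. In each part, the constants can be chosen so that the failure probability is at most $e^{-\iota}/10$.

**(a)** Apply the Gaussian tail bound and a union bound over the at most $6H^2\iota SAK$ entries.

**(b)** In orthonormal coordinates, the projection of $Z_h$ onto $U_h^\perp$ is a standard Gaussian matrix. It has at least $SA-K$ rows and at most $K$ columns. Its least singular value is at least $\sqrt{SA-K}-\sqrt K-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

Take $t=C\sqrt\iota$. Since $SA>m$ and $c_3$ is large, this bound is at least $\sqrt{SA}/2$. Therefore
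$$\sqrt{SA}\,\|u+Z_hw\|_\infty\ge\|u+Z_hw\|_2\ge\sqrt{SA}\,\|w\|_2/2.$$

**(c)** Condition on the basis, the masks drawn so far, and the history through $x_{lh}$. Then $D^*_{lh}$ has mean zero and absolute value at most $3$. The same holds along the successive visits to a fixed pair. Apply Azuma's inequality, with a union bound over periods, pairs and the at most $L^2$ choices of endpoints.

**(d)** Condition on the start of the stage and on its masks. The space of test functions is then fixed and has dimension at most $2K$. Its sup-norm unit ball has a $1/2$-net of size at most $5^{2K}$.

Whether a visit is masked is decided before its transition. For a fixed $p$ in the net, the sum is therefore a martingale with at most $N_h$ increments, each bounded by $3$. Apply Azuma's inequality and a union bound over the net, the periods and the stages. The supremum of a linear functional over the ball is at most twice its largest absolute value on the net.

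**(e)** Both sides are positively homogeneous in $u$, so assume $\|u\|_\infty\le1$. For fixed $u$, the summands are martingale differences bounded by $2$. Apply Azuma's inequality and a union bound over periods, intervals and a $1/L$-net of the unit ball of $U_{h+1}$, of size at most $(3L)^K$. Passing from the net to an arbitrary $u$ changes the sum by at most $2$. $\square$
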